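# A Short Proof That Shaped Scalar Lattices Achieve the Gaussian Wyner-Ziv Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for a theorem of Şener, Kramer, Shamai, and Xu: scalar lattices with a modulo operator, dithering, and truncated Gaussian shaping approach the Wyner-Ziv (WZ) curve for Gaussian sources and mean square error as the modulo interval grows and the lattice spacing shrinks. The scheme is unchanged. A Riemann sum gives the moments of the quantization noise, a pointwise inequality removes the modulo operator, and Gibbs' inequality bounds the rate. The proof applies to any dither that is independent of the source and side information, including a constant dither. Jointly Gaussian vectors are treated by reverse waterfilling.

## I. Introduction

The Wyner-Ziv (WZ) theorem [1], [2] gives the rate-distortion (RD) limits of compression when only the decoder has side information. For jointly Gaussian sources and mean square error, these limits do not improve if the encoder is given the side information too.

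Several structured codes reach the Gaussian limits. One class uses high-dimensional nested lattices [3]; see also [4]. Another uses polar lattices with discrete Gaussian distributions [5], [6]. A third class combines a scalar modulo operator with dithering and probabilistic shaping, and was developed for dirty paper coding [7]–[9]. Şener, Kramer, Shamai, and Xu [10] proved that this structure achieves the WZ curve. Their estimates are reused for distributed source coding in [11], and we know of no other proof for the scheme.

The proof in [10] averages over a uniform dither to find the density of the quantization noise and to show that this noise, the quantizer output, and the source noise are independent. It then bounds the correlation of the source noise with the modulo shift by using symmetry, a convolution, and Gaussian tail integrals. The rate is evaluated with variance and entropy results for truncated Gaussians from [8], [9].

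The purpose of this paper is to prove the same theorem without these steps. We condition on the dither instead of averaging over it. The quantization noise is then a Gaussian sampled on a shifted grid, and its moments are nearly Gaussian *for every shift*. Moments of order at most four suffice to bound both distortion and rate. In particular, the dither distribution plays no role, and achievability extends to additive independent source noise with zero mean and a finite fourth moment.

The tools are familiar. Riemann sums are applied to the shaping normalizer in [8], [9], and we apply them to moments also. That a fine lattice Gaussian is insensitive to shifts is the idea behind the smoothing parameter [12] and the flatness factor [13]. Comparing a modulo system with a linear one is standard [3], [4], as is bounding a rate with an auxiliary distribution [14]. Gaussian codebooks are known to be robust to non-Gaussian sources [15]. Apart from textbook facts, the only result we use without proof is the general WZ coding theorem, on which [10] also relies.

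Sec. II reviews notation and WZ rates, and proves the Riemann sum estimate. Sec. III states and proves the scalar result, Sec. IV treats vectors, and Sec. V concludes.

## II. Preliminaries

### A. Notation

Logarithms are natural. We write $H(\cdot)$, $h(\cdot)$, and $I(\cdot\,;\cdot)$ for entropy, differential entropy, and mutual information. The zero-mean Gaussian density with variance $\sigma^2$ is $\varphi_\sigma$. For $A>0$, let $x \bmod A$ be the point of $x+A\mathbb Z$ in $[-A/2,A/2)$. The quantizer alphabet has $M$ points with spacing $\delta=A/M$:

$$
\mathcal U=\{-A/2+(k+1/2)\,\delta\}_{k=0}^{M-1}. \tag{1}
$$

All limits are for $A\to\infty$ and $\delta\to0$ jointly, with no relation required between the two. This covers the order used in [10], where $M$ grows first and $A$ second.

### B. Wyner-Ziv Rates

Consider independent copies of $(X,Y,D)$ with $\mathrm E[X^2]<\infty$. The encoder sees the source $X$, the decoder sees the side information $Y$, and both see the dither $D$. Let $U$ have a finite alphabet, let $U\leftrightarrow(X,D)\leftrightarrow Y$ be a Markov chain, and let $\hat X$ be a square-integrable function of $(U,Y,D)$. The WZ coding theorem [2], applied to the source $(X,D)$ and side information $(Y,D)$, states that long block codes approach the RD pair

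$$
\big(\,I(U;X|Y,D),\ \mathrm E[(X-\hat X)^2]\,\big). \tag{2}
$$

Next, let $\boldsymbol X,\boldsymbol Y$ be jointly Gaussian vectors. The noise $\boldsymbol Z=\boldsymbol X-\mathrm E[\boldsymbol X|\boldsymbol Y]$ is Gaussian and independent of $\boldsymbol Y$. Write its covariance matrix as $V\Lambda V^T$, where $V$ is orthogonal and $\Lambda$ is diagonal with entries $\lambda_i$. For the distortion $\|\boldsymbol x-\hat{\boldsymbol x}\|^2$, the WZ curve consists of the pairs

$$
R=\sum_{i:\,\lambda_i>\lambda}\frac12\log\frac{\lambda_i}{\lambda},\qquad
\mathcal D=\sum_i\min(\lambda_i,\lambda),\qquad \lambda>0. \tag{3}
$$

This is the RD function of $\boldsymbol Z$ [16, Ch. 10.3.3], so no code does better even if the encoder knows $\boldsymbol Y$.

### C. Riemann Sums

Fix $x\in\mathbb R$ and let $t_u=(u-x)\bmod A$ for $u\in\mathcal U$. These $M$ numbers are distinct and differ by multiples of $\delta$. Thus, if $[-A/2,A/2)$ is cut into $M$ half-open cells of length $\delta$, each cell contains exactly one $t_u$.

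Let $f$ be continuously differentiable, with $f$ and $f'$ integrable. On the cell $J$ containing $t_u$, we have $|f(t_u)-f(t)|\le\int_J|f'|$. Integrating over $t\in J$ and summing over the cells gives

$$
\Big|\,\delta\sum_{u\in\mathcal U}f(t_u)-\int_{\mathbb R}f\,\Big|
\le\delta\int_{\mathbb R}|f'|+\int_{|t|\ge A/2}|f|. \tag{4}
$$

The bound does not depend on $x$ and tends to zero. For each $\sigma>0$ and integer $k\ge0$, we thus have

$$
m_k(x;\sigma):=\delta\sum_{u\in\mathcal U}t_u^k\,\varphi_\sigma(t_u)
\ \to\ \int_{\mathbb R}t^k\varphi_\sigma(t)\,dt
\quad\text{uniformly in }x. \tag{5}
$$

In particular, $m_0(x;\sigma)\to1$ uniformly.

## III. Scalar Sources and Quantization

Let $X=Y+Z$, where $Y$ has finite variance and $Z$ is independent of $Y$ with mean zero, variance $\sigma_z^2$, and $\mathrm E[Z^4]<\infty$. The dither $D$ is any real random variable independent of $(Y,Z)$; its distribution may depend on $A$ and $M$. The model of [10] is the special case where $Z$ is Gaussian and $D$ is uniform on $[-A/2,A/2)$.

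The estimate $\hat X=Y$ has distortion $\sigma_z^2$ at rate zero. We therefore fix a target distortion $0<\sigma_d^2<\sigma_z^2$, and we define $\alpha>0$ by

$$
(1-\alpha^2)\,\sigma_z^2=\sigma_d^2. \tag{6}
$$

### A. Modulo Structure and Probabilistic Shaping

We recall the scheme of [10]. The encoder and decoder respectively form

$$
X'=(\alpha X+D)\bmod A,\qquad Y'=(\alpha Y+D)\bmod A. \tag{7}
$$

For each $\sigma>0$, define the shaping distribution

$$
P_\sigma(u|x)=\frac{\delta\,\varphi_\sigma\big((u-x)\bmod A\big)}{m_0(x;\sigma)},\qquad u\in\mathcal U. \tag{8}
$$

Given $(Y,Z,D)$, the quantizer output $U$ has the distribution $P_{\sigma_d}(\cdot|X')$. This is the truncated Gaussian shaping of [10, eqs. (32), (37)], since the truncation constant cancels. The encoder noise, the decoder noise, and the decoder noise without the modulo operator are

$$
\tilde Z=(U-X')\bmod A,\qquad Z'=(U-Y')\bmod A,\qquad Z''=\tilde Z+\alpha Z. \tag{9}
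$$

By (7), we have $X'=(Y'+\alpha Z)\bmod A$, and hence $Z'=Z''\bmod A$. The reconstruction is $\hat X=Y+\alpha Z'$, and the rate and distortion are

$$
R=I(U;X')-I(U;Y'),\qquad \mathcal D=\mathrm E[(Z-\alpha Z')^2]. \tag{10}
$$

Observe that $U$ depends on $(X,Y,D)$ only through $X'$. It depends on $(Y,D)$ only through $Y'$, because $Z$ is independent of $(Y,D)$. We thus have

$$
R=H(U|Y')-H(U|X')=I(U;X|Y,D) \tag{11}
$$

so $(R,\mathcal D)$ is achievable by (2).

**Theorem.** *For the above source, dither, and scheme, as $A\to\infty$ and $A/M\to0$ we have*

$$
\mathcal D\to\sigma_d^2,\qquad \limsup R\le\frac12\log\frac{\sigma_z^2}{\sigma_d^2}. \tag{12}
$$

*If $Z$ is Gaussian, then $R\to\frac12\log(\sigma_z^2/\sigma_d^2)$, i.e., the scheme achieves the WZ curve.*

The next three subsections give the proof.

### B. Noise Moments

Let $G$ have density $\varphi_{\sigma_d}$ and be independent of $Z$. By (8) and (5), we have

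$$
\mathrm E[\tilde Z^k\,|\,Y,Z,D]=\frac{m_k(X';\sigma_d)}{m_0(X';\sigma_d)}\to\mathrm E[G^k] \tag{13}
$$

uniformly over the values of $(Y,Z,D)$. Uniformity lets us multiply by $Z^j$ and take expectations, so $\mathrm E[Z^j\tilde Z^k]\to\mathrm E[Z^jG^k]$ for $0\le j\le4$. In the limit, one may therefore replace $\tilde Z$ by $G$ in the expectation of any polynomial in $(Z,\tilde Z)$ of degree at most four. Thus $\mathrm E[(Z'')^4]$ has a finite limit and, using (6),

$$
\begin{aligned}
\mathrm E[\tilde Z^2]&\to\sigma_d^2\\
\mathrm E[(Z'')^2]&\to\sigma_d^2+\alpha^2\sigma_z^2=\sigma_z^2\\
\mathrm E[(Z-\alpha Z'')^2]&\to(1-\alpha^2)^2\sigma_z^2+\alpha^2\sigma_d^2=\sigma_d^2.
\end{aligned} \tag{14}
$$

### C. Distortion

Every real $s$ satisfies

$$
|s-(s\bmod A)|\le 4s^2/A. \tag{15}
$$

Indeed, the left side is zero if $|s|<A/2$. Otherwise, it is at most $|s|+A/2\le2|s|\le4s^2/A$. Inserting $s=Z''$ gives

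$$
\mathrm E[(Z''-Z')^2]\le\frac{16}{A^2}\,\mathrm E[(Z'')^4]\to0. \tag{16}
$$

By the triangle inequality for the norm $\mathrm E[(\cdot)^2]^{1/2}$, we may replace $Z''$ by $Z'$ in (14). We obtain

$$
\mathrm E[(Z')^2]\to\sigma_z^2,\qquad \mathcal D\to\sigma_d^2. \tag{17}
$$

### D. Source Coding Rate

We model $U$ given $Y'$ by the same shaping rule (8), but with width $\sigma_z$ in place of $\sigma_d$. From (11), we have

$$
\begin{aligned}
R&\overset{(a)}{\le}\mathrm E\left[\log\frac{P_{\sigma_d}(U|X')}{P_{\sigma_z}(U|Y')}\right]\\
&\overset{(b)}{=}\log\frac{\sigma_z}{\sigma_d}+\frac{\mathrm E[(Z')^2]}{2\sigma_z^2}-\frac{\mathrm E[\tilde Z^2]}{2\sigma_d^2}+\mathrm E\left[\log\frac{m_0(Y';\sigma_z)}{m_0(X';\sigma_d)}\right]\\
&\overset{(c)}{\to}\log\frac{\sigma_z}{\sigma_d}+\frac12-\frac12+0
\end{aligned} \tag{18}
$$

where step $(a)$ uses $H(U|X')=\mathrm E[-\log P_{\sigma_d}(U|X')]$ and Gibbs' inequality $H(U|Y')\le\mathrm E[-\log P_{\sigma_z}(U|Y')]$. Step $(b)$ inserts (8) and (9). Step $(c)$ uses (17), (14), and the uniform limit $m_0\to1$. This proves (12).

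Finally, suppose $Z$ is Gaussian. Since $Z'$ is a function of $(U,Y,D)$, the identity (11) gives

$$
R=h(Z)-h(Z-\alpha Z'\,|\,U,Y,D)\ge\frac12\log\frac{\sigma_z^2}{\mathcal D} \tag{19}
$$

because conditioning does not increase entropy and Gaussians maximize entropy for a given second moment. By (17), the lower bound tends to the limit in (18). This completes the proof. ∎

## IV. Vector Sources and Quantization

Let $\boldsymbol X,\boldsymbol Y$ be jointly Gaussian and fix a level $\lambda>0$ in (3). As in [10, Sec. IV], the encoder computes $\boldsymbol X_V=V^T\boldsymbol X$ and the decoder computes $\boldsymbol Y_V=V^T\mathrm E[\boldsymbol X|\boldsymbol Y]$. The entries satisfy

$$
X_{V,i}=Y_{V,i}+(V^T\boldsymbol Z)_i \tag{20}
$$

where $(V^T\boldsymbol Z)_i$ is zero-mean Gaussian with variance $\lambda_i$ and is independent of $Y_{V,i}$.

If $\lambda_i>\lambda$, apply a separate scalar scheme to entry $i$ with $\sigma_z^2=\lambda_i$ and $\sigma_d^2=\lambda$. By the theorem, its rate and distortion tend to $\frac12\log(\lambda_i/\lambda)$ and $\lambda$. If $\lambda_i\le\lambda$, send nothing and set $\hat X_{V,i}=Y_{V,i}$, which has distortion $\lambda_i$.

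The decoder outputs $\hat{\boldsymbol X}=V\hat{\boldsymbol X}_V$. The rates add, and so do the distortions because $V$ is orthogonal. The parallel schemes thus approach every pair in (3).

## V. Conclusions

We reproved that the scheme of [10] achieves the WZ curve for scalar and vector Gaussian sources under mean square error. The argument consists of three inequalities: the Riemann sum bound (4), the modulo bound (15), and Gibbs' inequality in (18). It also shows that dithering is not needed to reach the curve as $A\to\infty$ and $A/M\to0$.

The estimates were chosen to make the limit easy. For example, (16) decays only polynomially in $A$, while the intermediate bound [10, eq. (49)] for Gaussian noise and a uniform dither has a Gaussian tail. Future work could study whether the same three steps shorten the proofs for dirty paper coding [8], [9] and distributed source coding [11].
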